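# Horizon-Free Bounds Against General Policy Classes for the Multi-Period Newsvendor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A newsvendor can be compared with the best policy, in hindsight, from some class of ordering policies. We ask when he can stay within a factor $1+\epsilon$ of that policy's regret, plus an overhead which doesn't grow with the number of periods. Demands are arbitrary within known bounds and are observed after each period.

For every class we give an exact formula for the least overhead, and a deterministic (not necessarily efficient) algorithm achieving it. For $\epsilon\le1$ the overhead is $O(rD/\epsilon)$, where $r$ is the selling price and $D$ is the integral over all scales of the class's sequential fat-shattering dimension. When $D$ is finite, tuning $\epsilon$ gives total regret $L+O(\sqrt{rDL}+rD)$ against a policy with total regret $L$. For small $\epsilon$, every dimension profile has a class which needs overhead $\Omega(rD/\epsilon)$, and every class needs $\Omega(rS/\epsilon)$, where $S$ is the largest contribution of a single scale.

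The absolute loss is a special case, so these results extend the optimal small-loss bound for Littlestone classes to real-valued online regression.

## 1 Introduction

A salesman buys newspapers at $c$ apiece and sells them at $r$, where $0<c<r$. He picks his order $x$ before learning the demand $d\in[m,M]$, and unsold copies are worthless. Compared with a vendor who knew the demand, he gives up

$$\ell(x,d)=c\,(x-d)^+ +(r-c)\,(d-x)^+$$

in profit. We call this his *regret* for the period.

O'Neil and Chaudhary [14] studied $t$ periods of this game without stochastic assumptions. They divide $[m,M]$ into $n$ buckets, place an expert in each, and run Weighted Majority [12]. The total regret is at most a constant times that of STOPT, the best fixed order, plus terms of order $\ln n$ and $t/n$. They prove a similar bound against SSTOPT, which may change its order $k-1$ times. However $n$ is chosen, the additive terms grow with $t$.

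Their conclusion observes that this is a special experts problem. Regret vanishes at the demand and rises linearly on both sides of it, and they ask for an algorithm which takes advantage of this shape.

The question matters most for richer benchmarks. A real vendor sees the weather, the calendar and the headlines, and would like to do as well as the best policy which uses them. A class of such policies may have no finite set of representative experts at any accuracy. For which classes is there a bound in which $t$ doesn't appear at all?

We show that one integral being finite is enough, and that no weaker condition on the dimensions of the class will do. The shape of $\ell$ is the reason. It makes two possible demands per period as hard as any number. The distance between those two demands limits how much any policy can gain by luck, and it is also proportional to the regret which everyone must expect to pay. Luck can therefore be charged to regret, one scale at a time. For general expert losses the corresponding bound is false.

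## 2 Goals of This Paper

Our first goal is an optimal algorithm for an arbitrary class of policies. Our second, and main, goal is to bound its performance in terms of a standard dimension, with constants independent of $t$, of $r/c$, and of the class. Section 4 states these results, along with extensions to shifting policies and to several items. Section 5 gives lower bounds and examples. Proofs are in the appendices.

When $r=2$ and $c=1$ we have $\ell(x,d)=|x-d|$, and other prices give the quantile losses. The theorems thus apply to online regression in general.

Throughout, the vendor knows $r,c,m,M$ and the class, and sees each demand even when he sells out. We don't consider running time.

## 3 Related Work

### The Newsvendor Problem

Scarf [19] solved the single period problem given only a mean and variance. Vairaktarakis [20] describes the minimax regret order, which balances the regrets at the two ends of the demand range. Ban and Rudin [3] learn feature-based policies from samples. Lugosi, Markakis and Neu [13] treat arbitrary censored demands, with bounds which grow with $t$.

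### Learning from Experts

For $n$ experts under absolute loss, the excess over the best expert's loss $L$ can be held to $O(\sqrt{L\ln n}+\ln n)$ [6]. For binary classes, Filmus, Hanneke, Mehalel and Moran [9] show that the optimal bound has this form with the Littlestone dimension in place of $\ln n$. Their description of optimal mistake bounds by random walks down trees is the binary forerunner of Theorem 4.1.

For general real-valued classes, the two extremes are understood. Rakhlin, Sridharan and Tewari [16] introduced the sequential fat-shattering dimension and bounded the excess in terms of $t$. Block, Dagan and Rakhlin [5], following Alon et al. [1], removed logarithms from those bounds. When $L=0$, Daskalakis and Golowich [7] bound the loss using the integral which we use here, Attias et al. [2] give a characterization, and Doron-Arad, Mehalel and Mossel [8] give entropy bounds.

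Between the extremes, the results we know of need linear or convex structure. Paes Leme, Podimata and Schneider [15] obtain loss $O(L+p\log t)$ for linear policies with $p$ parameters. Sakaue and Yoshida [18] treat $\ell_1$ regression in random order. Sakaue [17] proves optimal small-loss bounds for online convex optimization, including horizon-free bounds for linear search from comparisons alone. We claim nothing new for linear policies.

Several of our tools are borrowed. Experts built from a mistake-bounded learner come from [11, 4, 16], ghost samples from [16], and chaining over experts corrected at random times from [1, 5]. Our contribution is the reduction to two demands, the charging of each scale to the vendor's own regret, and the accompanying lower bounds.

## 4 Algorithms

### BEST

In period $j$ the vendor sees a *context* $z_j\in Z$, orders $x_j$, and then sees $d_j$. A *policy* is a function $f:Z\to[m,M]$, and $\mathcal F$ is a nonempty class of policies. We write

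$$\mathrm{ALG}=\sum_j\ell(x_j,d_j),\qquad L_f=\sum_j\ell(f(z_j),d_j),\qquad \mathrm{BEST}=\inf_{f\in\mathcal F}L_f .$$

So that contexts can include the date, $Z$ carries a reflexive and transitive relation $\sqsubseteq$. Only *admissible* sequences $z_1\sqsubseteq z_2\sqsubseteq\cdots$ occur. For ordinary features all pairs are related, and there is no restriction.

The *overhead* $B(\epsilon,t)$ is the infimum of those $B$ for which some algorithm, possibly randomized, guarantees

$$E[\mathrm{ALG}]\le(1+\epsilon)\,\mathrm{BEST}+B$$

on all admissible sequences of at most $t$ periods. With $t=\infty$, one algorithm must handle all finite sequences. Finally, we put $\kappa=c/r$ and $v=\kappa(1-\kappa)$.

### BALANCE

A *two-point tree* is a finite binary tree whose internal nodes each have two children and a label $(z,a,b)$, where $m\le a\le b\le M$. Contexts along each path are admissible. The tree generates a random sequence: at each node the context is $z$, the demand is $b$ with probability $\kappa$ and $a$ otherwise, and we move to the corresponding child.

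BALANCE uses these trees to compute how much regret it can afford for each possible demand. It then orders a quantity which is affordable for all of them. Details are in Appendix A.

**Theorem 4.1.** *For every class, every $\epsilon>0$ and every $t\le\infty$,*

$$B(\epsilon,t)=\sup E\Big[\,rv\sum_j(b_j-a_j)-(1+\epsilon)\,\mathrm{BEST}\Big],$$

*where the supremum is over two-point trees of depth at most $t$. When it is finite, the deterministic algorithm BALANCE achieves it.*

To estimate this quantity we need the dimension of [16]. Consider a complete binary tree with node labels $(z,s)$ and admissible paths. It is *$\gamma$-shattered* if each path has a *witness* $f\in\mathcal F$ with $f(z)\ge s+\gamma/2$ wherever the path turns up, and $f(z)\le s-\gamma/2$ wherever it turns down. Let $\mathrm{fat}(\gamma)$ be the supremum of the depths of such trees, and set

$$D=\int_0^\infty \mathrm{fat}(\gamma)\,d\gamma,\qquad S=\sup_{\gamma>0}\gamma\,\mathrm{fat}(\gamma).$$

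Since $\mathrm{fat}$ is nonincreasing, $S\le D$. For classes with $D=\infty$ we also use a truncated integral,

$$D_\alpha=\frac1{26}\sum_{i\ge1}\frac{i^3}{2^i}\int_{\alpha2^{-i-1}}^\infty\mathrm{fat}(\gamma)\,d\gamma .$$

The weights sum to one, so $D_0=D$. The following is our main result.

**Theorem 4.2.** *For every class with $D<\infty$ and every $\epsilon\in(0,1]$, the total regret of BALANCE over any number of periods satisfies*

$$\mathrm{ALG}\le(1+\epsilon)\,\mathrm{BEST}+\frac{C\,rD}{\epsilon},$$

*where $C$ is a universal constant. More generally, for every class, $\epsilon\in(0,1]$, $t<\infty$ and $\alpha>0$,*

$$B(\epsilon,t)\le\epsilon\,rv\,\alpha t+\frac{C\,rD_\alpha}{\epsilon}.$$

### TUNED

TUNED restarts BALANCE with smaller values of $\epsilon$ as regret accumulates. It needs neither $t$ nor BEST in advance.

**Theorem 4.3.** *For every class with $D<\infty$, the total regret of TUNED over any number of periods satisfies*

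$$\mathrm{ALG}\le\mathrm{BEST}+O\big(\sqrt{rD\cdot\mathrm{BEST}}+rD\big),$$

*where the implied constant is universal.*

### SHIFTING

Let $\mathcal F_k$ consist of the policies $(j,z)\mapsto f_j(z)$, where the sequence $f_1,f_2,\ldots$ in $\mathcal F$ changes at most $k-1$ times. Pairs $(j,z)$ are ordered coordinatewise. SHIFTING runs TUNED on $\mathcal F_k$, with the period number as $j$.

**Theorem 4.4.** *For every class, $D(\mathcal F_k)\le56k\,D(\mathcal F)$. Thus if $D=D(\mathcal F)$ is finite and $k$ is given, the total regret of SHIFTING satisfies*

$$\mathrm{ALG}\le L+O\big(\sqrt{krDL}+krD\big),$$

*where $L$ is the total regret of any sequence of policies from $\mathcal F$ with at most $k-1$ changes.*

### MULTI

With several items, let orders and demands lie in a finite set $Y$. Suppose the loss $\ell\ge0$ satisfies

$$\ell(y,y)=0,\qquad \ell(x,y')\le\ell(x,y)+\ell(y,y'),\qquad \ell(x,y)\le\Lambda\,\ell(y,x).$$

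An example is the cheapest way to reconcile stock with demand by disposal, emergency purchases and transfers between stores, all at positive cost. For a class $\mathcal F$ of policies $Z\to Y$, let $\partial\mathcal F$ consist of the real-valued functions

$$(z,y,y')\mapsto\ell(f(z),y')-\ell(f(z),y),$$

with triples ordered by $z$. MULTI is the analogue of BALANCE with randomized orders.

**Theorem 4.5.** *For such a loss, if $D(\partial\mathcal F)<\infty$ and $\epsilon\in(0,1]$, then over any number of periods MULTI satisfies*

$$E[\mathrm{ALG}]\le(1+\epsilon)\,\mathrm{BEST}+\frac{C(1+\Lambda)\,D(\partial\mathcal F)}{\epsilon}.$$

*For arbitrary loss tables, the overhead isn't bounded by any function of $D(\partial\mathcal F)$ and $\epsilon$.*

Theorems 4.2 through 4.5 are proved in Appendix B.

## 5 Lower Bounds and Examples

We return to a single item. The results of this section are proved in Appendix C.

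### 5.1 Every Class

**Theorem 5.1.** *There are universal constants $c_0,\epsilon_0>0$ such that, for every class and all $\epsilon\le\epsilon_0$,*

$$B(\epsilon,\infty)\ge c_0\,rS/\epsilon .$$

*If $S=\infty$, then $B(\epsilon,\infty)=\infty$ for every $\epsilon$, however large.*

For small $\epsilon$, the overhead is therefore known up to a constant whenever $D=O(S)$.

### 5.2 Every Dimension Profile

**Theorem 5.2.** *For every class there is another class, with the same $\mathrm{fat}(\gamma)$ at all but countably many $\gamma$, for which*

$$B(\epsilon,\infty)\ge\frac{rD}{128\,\epsilon}\quad\text{for }\epsilon\le\tfrac1{16},\qquad B(\epsilon,\infty)\ge rvD\quad\text{for all }\epsilon .$$

*On the other hand, some class with $D=\infty$ has $B(\epsilon,\infty)\le4r(M-m)/\epsilon$ for all $\epsilon\le1$.*

The first part shows that the integral can't be replaced by anything smaller which depends only on the dimensions. The two parts together show that dimensions alone can't settle every class with $S<\infty=D$.

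### 5.3 Particular Benchmarks

Witnesses of different paths differ by at least $\gamma$ at some context. So $2^{\mathrm{fat}(\gamma)}$ is at most the size of the largest $\gamma$-separated set of policies in the supremum norm.

For STOPT this gives $M-m\le S\le D\le2(M-m)$. For SSTOPT, Theorem 4.4 gives $D\le112k(M-m)$, while $k$ free choices between $m$ and $M$ give $S\ge k(M-m)$. For small $\epsilon$, the optimal overheads for the two benchmarks of [14] are thus $\Theta(r(M-m)/\epsilon)$ and $\Theta(kr(M-m)/\epsilon)$.

If the policies are $G$-Lipschitz in a parameter from a $p$-dimensional unit ball, then $\mathrm{fat}(\gamma)\le p\log_2(1+2G/\gamma)$ for $\gamma\le 2G$, and $D\le4Gp$. No convexity is needed.

Nonparametric classes show a threshold.

**Corollary 5.3.** *Fix $r$, $c$ and a class with $\mathrm{fat}(\gamma)=\Theta(\gamma^{-p})$ as $\gamma\to0$. For $\epsilon$ small enough and finite $t$ with $\epsilon^2t$ large enough,*

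$$B(\epsilon,t)=\begin{cases}\Theta(1/\epsilon)&0<p<1,\\ \Theta\big(\epsilon^{1-2/p}\,t^{1-1/p}\big)&1<p<2,\end{cases}$$

*where the constants depend on the class and the prices. Every class with $S<\infty$, including those with $p=1$, has $B(\epsilon,t)=O(rS\ln(2t)/\epsilon)$ for $\epsilon\le1$.*

For instance, a Hölder ball of smoothness $s$ on $q$ bounded features has $p=q/s$, by the entropy bound of [10] and the usual disjoint bumps. Its overhead is independent of $t$ when $s>q$. When $s<q$, no finite factor in front of BEST makes it so.

## 6 Conclusion

Guarantees in the style of Weighted Majority hold with no dependence on the horizon against every policy class whose dimension is integrable over scales. In terms of that integral, the bound is optimal up to a constant for small $\epsilon$. The shape of the loss noticed in [14] is what makes this possible.

Some things remain undone. For an individual class, Theorem 4.1 is exact, but our estimates of it differ by the factor $D/S$. Our constants are large, and BALANCE isn't efficient in general. We have also not treated a vendor who sees only his sales.

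## A BALANCE Operation and Bounds

### Definitions

Note that $(1-\kappa)c=\kappa(r-c)=rv$. At a node $(z,a,b)$, any order $x$ therefore has expected regret at least

$$rv\,\big[(x-a)^++(b-x)^+\big]\ge rv\,(b-a),\tag{1}$$

and an order in $[a,b]$ has expected regret exactly $rv(b-a)$.

For a history $h$ of contexts and demands, let

$$\Phi(h)=\sup E\Big[\,rv\sum(b_j-a_j)-(1+\epsilon)\,\mathrm{BEST}\Big].$$

The supremum is over two-point trees which continue $h$ admissibly, to at most $t$ periods in all. The sum runs over the new periods, while BEST is computed over old and new periods together. The supremum in Theorem 4.1 is $\Phi(\emptyset)$.

The empty tree gives

$$\Phi(h)\ge-(1+\epsilon)\,\mathrm{BEST}(h).\tag{2}$$

Joining two trees under a new root gives, for any admissible next context $z$ and any $a\le b$,

$$\Phi(h)\ge rv(b-a)+(1-\kappa)\,\Phi(h,z,a)+\kappa\,\Phi(h,z,b).\tag{3}$$

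Taking $a=b$ shows that $\Phi$ never increases along a history. So if $\Phi(\emptyset)$ is finite, all values of $\Phi$ are.

### Algorithm BALANCE

Given $h$ and $z$, assign each $d\in[m,M]$ the budget $\mathrm{bud}(d)=\Phi(h)-\Phi(h,z,d)\ge0$. Order

$$x=\max\Big\{m,\ \sup_{d\in[m,M]}\Big(d-\frac{\mathrm{bud}(d)}{r-c}\Big)\Big\}.$$

### Analysis

**Claim A.1.** *For every $d\in[m,M]$, $\ell(x,d)\le\mathrm{bud}(d)$.*

*Proof.* By construction $(r-c)(d-x)\le\mathrm{bud}(d)$. For $a\le b$, dividing (3) by $rv$ gives

$$b-\frac{\mathrm{bud}(b)}{r-c}\le a+\frac{\mathrm{bud}(a)}{c}.$$

This also holds for $b<a$, since budgets are nonnegative. The right side is at least $m$, so $x\le a+\mathrm{bud}(a)/c$ for every $a$. That is, $c(x-d)\le\mathrm{bud}(d)$ for every $d$. ∎

*Proof of Theorem 4.1.* The budgets telescope, so (2) gives $\mathrm{ALG}\le\Phi(\emptyset)+(1+\epsilon)\mathrm{BEST}$. Conversely, run any algorithm on the sequence generated by a two-point tree. By (1), its expected regret is at least $E[rv\sum(b_j-a_j)]$. Averaging its guarantee over the sequence shows that its overhead is at least the value of that tree. ∎

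## B Upper Bounds

### Definitions

Let $\mathcal G$ be a uniformly bounded class of real functions on ordered contexts, and fix an accuracy $\beta$ with $\mathrm{fat}(\beta)<\infty$. For $H\subseteq\mathcal G$, let $\dim_z(H)$ be the largest depth of a tree which is $\beta$-shattered by $H$ and uses only contexts $\sqsupseteq z$. The empty class has dimension $-1$. For nonempty $H$ define the prediction

$$P(H,z)=\sup\big\{y:\ \dim_z\{g\in H:g(z)\ge y\}=\dim_z(H)\big\},$$

and let $P(\emptyset,z)=0$. Writing $P=P(H,z)$, put

$$H^+=\{g\in H:g(z)\ge P+2\beta\},\qquad H^-=\{g\in H:g(z)\le P-2\beta\}.$$

For nonempty $H$, both have smaller $\dim_z$ than $H$. For $H^+$ this is the definition of $P$. For $H^-$, note that $\{g\in H:g(z)\ge P-\beta\}$ has full dimension. If $H^-$ did too, the root $(z,P-3\beta/2)$ would give a deeper tree.

An *expert of accuracy $\beta$* is a sequence of words over $\{+,-\}$, one word per step. It starts with $H=\mathcal G$. On context $z$ it reads its next word, replacing $H$ by $H^+$ or $H^-$ at each letter and recomputing $P$. It then outputs $P(H,z)$.

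A letter is *truthful* for $g$ if it keeps $g$ in $H$. One is available whenever $g\in H$ and $|g(z)-P(H,z)|\ge2\beta$. Each letter lowers $\dim_z(H)$, and advancing $z$ can't raise it. So an expert which is truthful for $g$ uses at most $\mathrm{fat}(\beta)$ letters in all. In particular, on any admissible sequence, some expert with that many letters or fewer always errs by less than $2\beta$.

We'll also need to count experts. The number of sequences of $n$ words, over at most three letters and with at most $h$ letters in all, is at most

$$32^h\,(1-3/32)^{-n}\le2^{5h+n/4}.\tag{4}$$

To see this, give each letter weight $1/32$ and sum the weights of all sequences.

### Analysis

Write $[y]_a^b$ for the point of $[a,b]$ nearest to $y$.

**Lemma B.1.** *Let $(z_j,a_j,b_j,\sigma_j)$ be a random sequence with finitely many outcomes, admissible contexts, $a_j\le b_j$ and $\sigma_j\in\{-1,0,1\}$. Suppose $\sigma_j$ is symmetric given the past and $(z_j,a_j,b_j)$. Then for $0<\delta\le1/2$ and $\alpha\ge0$,*

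$$E\sup_{g\in\mathcal G}\sum_j\sigma_j\,[g(z_j)]_{a_j}^{b_j}\le76\,\delta\,E\sum_j|\sigma_j|\max\{b_j-a_j,\alpha\}+\frac{364\,D_\alpha(\mathcal G)}{\delta}.$$

*Proof.* We may assume $D_\alpha<\infty$, so all dimensions are finite. Since $E\sum\sigma_ja_j=0$, we may replace $[g(z_j)]_{a_j}^{b_j}$ by $\bar g_j=[g(z_j)]_{a_j}^{b_j}-a_j$. Steps with $\sigma_j=0$ or $a_j=b_j$ then contribute nothing.

Assign each remaining step to the *scale* $\gamma$, an integer power of two, for which $\gamma/2<\max\{b_j-a_j,\alpha\}\le\gamma$. Fix a scale, and let $N$ be its number of steps. Until the last part of the proof, sums run over these steps only, and experts see only these steps.

*Levels.* Let $I=\lceil\log_2(1/\delta)\rceil$. For $i\ge1$ put

$$\beta_i=\gamma2^{-i},\qquad \phi_i=\mathrm{fat}(\beta_i),\qquad\lambda_i=\delta4^i/i^2,\qquad p_i=\min\{1,\lambda_{i+1}^2\}.$$

Both $\phi_i$ and $\lambda_i$ are nondecreasing, and $1\le p_i/\delta^2\le16^i$. Also $p_I=1$, because $\lambda_{I+1}\ge2^{I+2}/(I+1)^2\ge1$.

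Level $i$, for $1\le i\le I$, uses experts of accuracy $\beta_i$. For an output $P_j$, let $y^i_j=[P_j]_{a_j}^{b_j}-a_j$. Level $0$ always has $y^0_j=0$. Under the *prior*, all words are independent, and a word of length $n$ has probability $\delta^{2n}(1-2\delta^2)$.

Let $u_j=y_j^i-y_j^{i-1}$ and $\eta=\lambda_i/\gamma$, and define the total weight

$$W_i=E_{\mathrm{prior}}\exp\sum_j\big(\eta\sigma_ju_j-\eta^2u_j^2/2\big).$$

For fixed experts, $u_j$ is determined before the sign of $\sigma_j$ is drawn. Since $\cosh x\le e^{x^2/2}$, we have $E\,W_i\le1$, and so $E\ln W_i\le0$.

*Experts which follow $g$.* Now fix the outcome of the sequence and a function $g$. We define a distribution $Q_i$ on the first $N$ words of a level $i$ expert.

At each step, as long as the prediction differs from $g(z_j)$ by at least $2\beta_i$, toss a coin with heads probability $p_i$. On heads, append the truthful letter and continue. On tails, end the word and call the step a *miss*. When the prediction differs by less than $2\beta_i$, end the word.

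There are at most $\phi_i$ heads. The expected number of misses is therefore at most

$$\phi_i\,(1-p_i)/p_i\le\phi_i/\lambda_{i+1}^2 .$$

The ratio of $Q_i$ to the prior is at most $(p_i/\delta^2)^{\phi_i}(1-2\delta^2)^{-N}$. So the relative entropy of $Q_i$ from the prior is at most $3i\phi_i+4\delta^2N$.

*One link of the chain.* Let $Q=Q_i\times Q_{i-1}$, where level $0$ has no words and no misses. Its relative entropy satisfies $\mathrm{KL}\le6i\phi_i+8\delta^2N$. We always have $|u_j|\le\gamma$, and if neither level misses then $|u_j|\le6\beta_i$. Thus

$$E_Q\sum_ju_j^2\le36\,\gamma^24^{-i}N+2\gamma^2\phi_i/\lambda_i^2 .$$

Jensen's inequality gives $E_QX\le\ln E_{\mathrm{prior}}e^X+\mathrm{KL}$ for bounded $X$. Applying this to the exponent in $W_i$,

$$\begin{aligned}E_Q\sum_j\sigma_ju_j&\le\frac{\ln W_i+\mathrm{KL}}{\eta}+\frac\eta2E_Q\sum_ju_j^2\\&\le\frac{\gamma\ln W_i}{\lambda_i}+\delta\gamma N\Big(\frac{18}{i^2}+\frac{8i^2}{4^i}\Big)+\frac{7\gamma\,i^3\phi_i}{\delta\,4^i}.\end{aligned}$$

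*Summing.* The left sides telescope over $i$. Level $I$ never misses, so $|\bar g_j-y^I_j|\le2\delta\gamma$. Since $18\sum i^{-2}+8\sum i^24^{-i}+2<38$, we get

$$\sum_j\sigma_j\bar g_j\le\sum_{i=1}^I\frac{\gamma\ln W_i}{\lambda_i}+38\,\delta\gamma N+\frac7\delta\sum_{i\ge1}\frac{i^3}{2^i}\,\beta_i\,\mathrm{fat}(\beta_i).$$

The right side doesn't depend on $g$. Add these bounds over the scales and take expectations. The terms with $\ln W_i$ contribute at most zero. The terms with $N$ give the first term of the lemma.

Finally, $\beta\,\mathrm{fat}(\beta)\le2\int_{\beta/2}^\beta\mathrm{fat}$, and every scale is at least $\alpha$. So for fixed $i$, the sum of $\beta_i\,\mathrm{fat}(\beta_i)$ over scales is at most $2\int_{\alpha2^{-i-1}}^\infty\mathrm{fat}$. The last terms total at most $14\cdot26\,D_\alpha/\delta$. ∎

### B.1 Charging Luck to Regret

*Proof of Theorem 4.2.* Fix a two-point tree, and let $A=E[rv\sum(b_j-a_j)]$. At each visited node, draw an independent *ghost* demand $d'_j$ with the same law as $d_j$. The walk still follows $d_j$.

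Let $\sigma_j$ be the sign of $d_j-d_j'$. It is symmetric, and is nonzero with probability at most $2v$. Checking the cases $x<a$, $a\le x\le b$ and $x>b$ shows that

$$\ell(x,a)-\ell(x,b)=r\big([x]_a^b-\kappa a-(1-\kappa)b\big).$$

Hence $\ell(f(z_j),d_j')-\ell(f(z_j),d_j)$ equals $r\sigma_j[f(z_j)]_{a_j}^{b_j}$, plus a term of mean zero which doesn't depend on $f$.

Given the whole walk, (1) says that every policy has expected regret at least $rv\sum(b_j-a_j)$ on the ghosts. Therefore

$$\begin{aligned}A-E[\mathrm{BEST}]&\le E\sup_f\sum_j\big(\ell(f(z_j),d'_j)-\ell(f(z_j),d_j)\big)\\&\le152\,\delta\,(A+rv\alpha t)+364\,rD_\alpha/\delta,\end{aligned}$$

by Lemma B.1. Short walks are padded with steps having $\sigma_j=0$, and $\alpha t$ is read as $0$ when $\alpha=0$.

The value of the tree is $(1+\epsilon)(A-E[\mathrm{BEST}])-\epsilon A$. Choosing $\delta=\epsilon/(152(1+\epsilon))$ cancels the terms in $A$, and leaves at most

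$$\epsilon\,rv\,\alpha t+152\cdot364\,(1+\epsilon)^2\,rD_\alpha/\epsilon .$$

Theorem 4.1 now gives both statements, the first with $\alpha=0$ and $t=\infty$. ∎

### B.2 TUNED

*Proof of Theorem 4.3.* Two policies which differ by $w>0$ at some context give $\mathrm{fat}(w)\ge1$, so $w\le D$. If $D=0$ there is only one policy, and we follow it.

Otherwise, in epoch $i=0,1,\ldots$ run a fresh copy of BALANCE with $\epsilon=2^{-i}$ and $t=\infty$. End the epoch once BEST, computed within the epoch, exceeds $4^irD$.

Consider any epoch, finished or not, and let its last period have context $z$, order $x$ and demand $d$. Over its earlier periods, let $\mathrm{ALG}'$ be our regret and $L'\le4^irD$ the value of BEST. Pick $f'$ with regret at most $L'+rD$ on those periods. The order $x$ doesn't depend on $d$, so we may apply Theorem 4.2 with $d$ replaced by $f'(z)$:

$$\mathrm{ALG}'+\ell(x,f'(z))\le(1+2^{-i})(L'+rD)+C2^irD .$$

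For any $f$, the triangle inequality gives $\ell(x,d)\le\ell(x,f'(z))+rD+\ell(f(z),d)$. So within the epoch our regret exceeds that of $f$ by $O(2^irD)$.

If epoch $i\ge1$ is reached, then $\mathrm{BEST}>4^{i-1}rD$ on the whole sequence. Summing the geometric series finishes the proof. ∎

### B.3 SHIFTING

*Proof of Theorem 4.4.* Let $\mathcal F_k$ $\gamma$-shatter a tree of depth $n\ge1$, and let $\phi$ be the dimension of $\mathcal F$ at $\gamma/4$. The root shows that $\phi\ge1$.

Use experts for $\mathcal F$ of accuracy $\gamma/4$, with a third letter which resets $H$ to $\mathcal F$. Along any path, some expert with at most $k\phi+k\le2k\phi$ letters follows the witness with error less than $\gamma/2$. This expert determines the path, which turns up exactly where the output exceeds $s$.

By (4), $n\le10k\phi+n/4$, so $n\le14k\phi$. Integrating over $\gamma$ gives $D(\mathcal F_k)\le56kD(\mathcal F)$. Now apply Theorem 4.3. ∎

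### B.4 MULTI

*Proof of Theorem 4.5.* Label tree nodes by a context and an arbitrary demand distribution $P$ on $Y$, with one child for each demand. Define $\Phi$ and the budgets as in Appendix A, with $\mu(P)=\min_xE_P\,\ell(x,d)$ in place of $rv(b-a)$.

To bound $\Phi(\emptyset)$, fix a tree, let $A=E\sum\mu(P_j)$, and draw ghosts as before. List $d_j,d'_j$ as $y_j,y_j'$ according to a fixed ordering of $Y$. Let $\sigma_j=0$ if they are equal. Otherwise let $\sigma_j=1$ if $d_j=y_j$, and $-1$ if not. This sign is symmetric given the past and the sorted pair.

The difference $\ell(f(z_j),d'_j)-\ell(f(z_j),d_j)$ is $\sigma_j$ times the value at $(z_j,y_j,y_j')$ of the member of $\partial\mathcal F$ given by $f$. By the triangle inequality, that value lies in $[-\ell(y_j',y_j),\,\ell(y_j,y_j')]$. Passing through an optimal order for $P_j$ shows that this interval has expected length at most $2(1+\Lambda)\mu(P_j)$. Lemma B.1 gives

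$$A-E[\mathrm{BEST}]\le152(1+\Lambda)\,\delta A+364\,D(\partial\mathcal F)/\delta .$$

Taking $\delta=\epsilon/(152(1+\Lambda)(1+\epsilon))$ yields $\Phi(\emptyset)\le C(1+\Lambda)D(\partial\mathcal F)/\epsilon$.

The analogue of (3) says that $E_P\,\mathrm{bud}(d)\ge\mu(P)$ for every $P$. By the minimax theorem, some random order has $E\,\ell(x,d)\le\mathrm{bud}(d)$ for all $d$. MULTI uses this order, and the budgets telescope.

For the last statement, let $Y=\{1,\ldots,n\}$, use the constant policies, and let the loss be $1$ if $x=d$ and $0$ otherwise. At any node shattered by $\partial\mathcal F$, one side contains a single policy. So the dimension is at most one, and $D(\partial\mathcal F)\le2$.

Choose $x^*$ uniformly, and draw demands independently and uniformly from the other values. Then $\mathrm{BEST}=0$. While at least two values are unseen, every order has conditional expected loss at least $1/(2(n-1))$. This lasts at least $(n-1)\ln n$ periods in expectation, so the overhead is at least $\frac12\ln n$. ∎

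## C Lower Bounds

### Definitions

Shattering alone isn't enough for a lower bound, because a witness may lie far from the threshold and so have large regret itself. Call a shattered tree *$K$-confined*, for $K\ge1$, if each node has an interval $[a,b]\subseteq[m,M]$ of length at most $K\gamma$ which contains $f(z)$ for the witnesses of all paths through that node. In Claim C.2, we allow the gap $\gamma=\gamma_i$ to depend on the depth $i$.

### Analysis

**Claim C.1.** *If there is a $\gamma$-shattered tree of depth $n\ge1$, and $\mathrm{fat}(\beta)\le n/20$, then there is a $(4\beta/\gamma)$-confined $\gamma$-shattered tree of depth between $n/20$ and $n$.*

*Proof.* For each path, choose an expert of accuracy $\beta$, with at most $n/20$ letters, which follows its witness within $2\beta$. By (4) there are at most $2^{n/2}$ such experts, so one of them serves at least $2^{n/2}$ paths. Its output at a node depends only on that node. This confines the witnesses of these paths to intervals of length at most $4\beta$.

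Let $h$ be the largest depth of a complete binary tree which can be formed from branching nodes of these paths. At any node, at most one of the two sides keeps the value of $h$. By induction, the number of paths is at most $\sum_{i\le h}\binom ni$, which is at most $2^{5h+n/4}$ by (4). Hence $h\ge n/20$. ∎

**Claim C.2.** *If there is a $K$-confined tree of depth $n$, then for $\epsilon\le1/(16K)$ and $t\ge n/(v\epsilon^2)$,*

$$B(\epsilon,t)\ge\frac{r\sum_i\gamma_i}{128K\epsilon}.$$

*Proof.* Choose an integer $N$ so that $V=Nv$ satisfies $1/(16K\epsilon)\le\sqrt V\le1/(8K\epsilon)$. Then $V\ge1$ and $N\le1/(v\epsilon^2)$.

At each node, repeat its context $N$ times, with independent demands equal to $b$ with probability $\kappa$ and $a$ otherwise. Let $X$ be the number of high demands minus $\kappa N$. Turn up if $X\ge0$, and down otherwise.

On $[a,b]$, the total regret of a fixed order over these periods is linear with slope $-rX$. So the witness of the final path beats the threshold $s$ by at least $r\gamma_i|X|/2$. We have $EX^2=V$ and $EX^4\le V+3V^2\le4V^2$, so Hölder's inequality gives $E|X|\ge\sqrt V/2$.

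By (1), the threshold has expected regret $rV(b-a)\le rVK\gamma_i$, and no algorithm does better. The node therefore contributes at least

$$r\gamma_i\sqrt V/4-\epsilon\,rVK\gamma_i\ge r\gamma_i/(128K\epsilon)$$

to $E[\mathrm{ALG}-(1+\epsilon)L_f]$, where $f$ is the final witness. ∎

### C.1 Every Class

*Proof of Theorem 5.1.* Let $0<S'<S$. We first find a $\gamma$-shattered tree of depth $n$ with $\gamma n\ge S'/2$ and $\mathrm{fat}(40\gamma)\le n/20$.

If some dimension is infinite, take $\gamma$ with $\mathrm{fat}(\gamma)=\infty>\mathrm{fat}(40\gamma)$, and take $n$ large. Otherwise, pick $\gamma_0$ with $\gamma_0\,\mathrm{fat}(\gamma_0)>S'$. Take $\gamma\ge\gamma_0$ at which $\gamma\,\mathrm{fat}(\gamma)$ is at least half its supremum over $[\gamma_0,\infty)$, and let $n=\mathrm{fat}(\gamma)$.

Claim C.1 gives a $160$-confined tree of depth $n'$ with $\gamma n'\ge S'/40$. Claim C.2 and $S'\to S$ prove the first statement.

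Now let $\epsilon$ be arbitrary, and put $\tau=v\gamma/(4(1+\epsilon))$. Call a complete two-point tree *close* if $b-a\ge\gamma/2$ at each node, and each path has a policy within $\tau$ of all its demands. By Theorem 4.1, a close tree of depth $h$ gives

$$B(\epsilon,\infty)\ge h\big(rv\gamma/2-(1+\epsilon)r\tau\big)=h\,rv\gamma/4 .$$

We may assume that the largest such $h$ is finite.

In each interval of the confined tree, choose at most $J=\lceil160\gamma/\tau\rceil$ grid points which cover it within $\tau$. The number $J$ depends only on $\epsilon$ and $\kappa$. Each witness rounds to a grid point at least $\gamma/4$ from the threshold, on its own side. Discard grid points nearer to the threshold than this.

We encode a path as follows. Keep a class $H$, initially $\mathcal F$, whose *rank* at $z$ is the largest depth of a close tree with policies from $H$ and contexts $\sqsupseteq z$. Call a grid point $y$ *full* if restricting $H$ to $|f(z)-y|\le\tau$ preserves the rank. Full points can't occur on both sides of the threshold, since they would give a deeper close tree.

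Guess that the path turns toward the full points, or up if there are none. When the guess is wrong, record the witness's grid point and restrict $H$ accordingly. This lowers the rank, so there are at most $h$ records, and they determine the path. Thus

$$2^{n'}\le\sum_{i\le h}\binom{n'}iJ^i\le(2J)^h(3/2)^{n'} .$$

So $h\ge n'\ln(4/3)/\ln(2J)$, and $B(\epsilon,\infty)$ is at least $rS'$ times a positive number depending only on $\epsilon$ and $\kappa$. If $S=\infty$, let $S'\to\infty$. ∎

### C.2 Every Dimension Profile

*Proof of Theorem 5.2.* Let $\gamma_i=\sup\{\gamma:\mathrm{fat}(\gamma)\ge i\}$, or $0$ if this set is empty. Then $\sum_i\gamma_i=D$. On unrestricted contexts $1,2,\ldots$, take all policies with $f(i)\in\{m,m+\gamma_i\}$.

The dimension of this class at $\gamma$ is the number of $i$ with $\gamma_i\ge\gamma$. This agrees with $\mathrm{fat}(\gamma)$ except at countably many points. Presenting the contexts with $\gamma_i>0$ in order gives $1$-confined trees, so Claim C.2 proves the first bound. Presenting each once gives two-point trees with $\mathrm{BEST}=0$, which proves the second.

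For the other example, take all policies on the same contexts with $\sum_i(f(i)-m)\le M-m$. Here $\mathrm{fat}(\gamma)\ge\lfloor(M-m)/\gamma\rfloor$, so $D=\infty$.

For each context and each level $y\in[m,M]$, keep a number $w_y\in[0,1]$, initially $0$. Order $m+\int w_y\,dy$, using the numbers of the current context. Then move each of these to $w'_y=[w_y+\eta\xi]_0^1$, where $\xi=\mathbf 1\{d>y\}-\kappa$ and $2\eta=\epsilon/(1+\epsilon)$.

Charge level $y$ the amount $(1-\kappa)(1-w_y)$ if $d>y$, and $\kappa w_y$ otherwise. Our regret is at most $r$ times the integral of the charges. For a policy $f$, using $u=\mathbf 1\{f(i)>y\}$ in place of $w_y$ gives its regret exactly.

Fix a context and a level. Let $A$ and $A_u$ be the total charges of $w$ and $u$, and let $U$ be the total upward movement of $w$. The projection satisfies $2\eta\,\xi(u-w')\le(u-w)^2-(u-w')^2$, and the total downward movement is at most $U$. Hence

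$$A-A_u=\sum\xi(u-w)\le\frac u{2\eta}+\sum\xi(w'-w)\le\frac u{2\eta}+U .$$

An upward move is charged at least $\eta^{-1}\int(1-s)\,ds$ over the interval it crosses, and a downward move at least $\eta^{-1}\int s\,ds$. So $\eta A\ge U-w_{\mathrm{final}}^2/2\ge U/2$.

Combining these gives $A\le(1+\epsilon)A_u+(1+\epsilon)^2u/\epsilon$. Integrating over levels and summing over contexts bounds the overhead by $4r(M-m)/\epsilon$. ∎

### C.3 Power Laws

*Proof of Corollary 5.3.* The upper bounds come from Theorem 4.2. For $p<1$, $D$ is finite. For $1<p<2$, we have $D_\alpha=O(\alpha^{1-p})$, because $\sum_ii^32^{-i(2-p)}$ converges. Take $\alpha=(\epsilon^2t)^{-1/p}$.

If $0<S<\infty$, then $\mathrm{fat}(\gamma)\le S/\gamma$, and $\mathrm{fat}(\gamma)=0$ for $\gamma>S$. Taking $\alpha=S/t$ gives $D_\alpha=O(S\ln(2t))$. The case $S=0$ is trivial.

For the lower bounds, choose a constant $K$ with $\mathrm{fat}(K\gamma)\le\mathrm{fat}(\gamma)/20$ for all small $\gamma$. Claims C.1 and C.2 give overhead $\Omega(\gamma^{1-p}/\epsilon)$ using $O(\gamma^{-p}/\epsilon^2)$ periods. For $p<1$, fix $\gamma$. For $p>1$, take $\gamma$ to be a large enough constant times $(\epsilon^2t)^{-1/p}$. ∎
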